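# Convergence of conjugate gradient algorithms with guaranteed descent and conjugacy conditions by the choice of the step length alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hestenes–Stiefel, Dai–Liao and DESCON directions satisfy a conjugacy condition exactly, and they can fail on nonconvex functions. The usual remedies, truncation and restart, give up this condition. We show that the directions need not be changed. For functions with a bounded level set and a Lipschitz gradient, we construct a finite line search under which all three methods satisfy sufficient descent and conjugacy at every iteration, and $\liminf\|g_k\|=0$. The steps are positive and no constant of the problem is needed. The function may increase, but by less than any prescribed amount. The convergence is $(n+1)$-step quadratic, still without restarts, if the iterates tend to a minimizer where the Hessian is locally Lipschitz and its smallest eigenvalue exceeds the conjugacy parameter. A variant obtains $\|g_k\|\le\varepsilon$ in $O(\varepsilon^{-4})$ iterations. It uses known constants and exact one-dimensional searches, and it reads a coefficient $0/0$ as zero.

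**Keywords:** Conjugate gradient, conjugacy condition, descent condition, nonmonotone line search, nonconvex optimization.

**AMS subject classifications:** 65K05, 90C26, 90C30

## 1. Introduction

Consider the problem
$$\min_{x\in R^n} f(x),\tag{1.1}$$
where $f$ is continuously differentiable and need not be convex. A conjugate gradient algorithm computes
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-\theta_kg_{k+1}+\beta_ks_k,\qquad d_0=-g_0,\tag{1.2}$$
where $\alpha_k>0$, $g_k=\nabla f(x_k)$ and $s_k=x_{k+1}-x_k$. We write $f_k=f(x_k)$ and $y_k=g_{k+1}-g_k$. Two properties are desired of the direction, the sufficient descent condition
$$g_{k+1}^Td_{k+1}\le-w\|g_{k+1}\|^2,\qquad w>0,\tag{1.3}$$
and the conjugacy condition
$$y_k^Td_{k+1}=-v\,s_k^Tg_{k+1},\qquad v\ge0.\tag{1.4}$$

The method of Dai and Liao (DL) [5] obtains (1.4) by taking
$$\theta_k=1,\qquad \beta_k=\frac{g_{k+1}^T(y_k-vs_k)}{y_k^Ts_k}.\tag{1.5}$$
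For $v=0$ this is the method of Hestenes and Stiefel (HS) [12]. In DESCON, Andrei [1] determines both $\theta_k$ and $\beta_k$ from (1.4) and from (1.3) written as an equality. The determinant of this linear system is
$$\bar\Delta_k=(y_k^Tg_{k+1})(s_k^Tg_{k+1})-\|g_{k+1}\|^2y_k^Ts_k.\tag{1.6}$$
He then tries to improve the algorithm through the step length, with a modified Wolfe condition and a secant correction of $\alpha_k$.

With exact line searches these methods all generate the iterates of the Polak–Ribière–Polyak (PRP) method. They therefore inherit two defects.

The first is global. Powell [17] gave a nonconvex example in which the gradients stay away from zero. Recently Diao [6] obtained planar counterexamples, based on the conjugacy condition itself, for arbitrary strong Wolfe constants. The standard convergence theorems avoid the difficulty by changing the direction. The coefficient is truncated in Gilbert and Nocedal [7], Dai and Liao [5], Hager and Zhang [11] and Andrei [1]; see also [13] for recent safeguards. Where a truncation is active, (1.4) is in general lost. For the unmodified HS and DL formulae, the results in [5] and [18] assume uniform convexity.

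The second defect is local. Without restarts the convergence can be merely linear, as shown by Crowder and Wolfe [3] and Powell [15]. Restarts give $n$-step quadratic convergence [2, 14], and DESCON uses Powell's restart test [16]. But a restart also violates (1.4) in general.

It is therefore natural to ask whether the program of [1] can be carried out in full. Can the step length alone produce a convergent algorithm that satisfies (1.3) and (1.4) at *every* iteration? For PRP, which does not satisfy (1.4), Grippo and Lucidi [10] found a convergent line search; see also [19]. Their mechanism is that a short step makes the PRP coefficient small. It does not apply to (1.5), whose numerator and denominator tend to zero together. To our knowledge, no convergent line search was known for the unmodified HS, DL or DESCON directions on general nonconvex functions.

In this paper we construct one. The main observation is that a negative $\beta_k$ can be put to use. If $\beta_k<0$, the next search ray passes through the point
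$$x_{k+1}-\beta_k^{-1}d_{k+1}=x_k-\frac{\theta_k}{|\beta_k|}\,g_{k+1}.\tag{1.7}$$
Two iterations thus produce a step of gradient type from $x_k$. By letting the first of them pass the minimizer along $d_k$ and climb a little, we can make this step useful.

Section 2 describes the directions and the steps, and section 3 gives the basic estimates. Section 4 presents the algorithm and proves its global convergence when the level set is bounded and the gradient is Lipschitz (Theorem 4.1). Section 5 proves $(n+1)$-step quadratic convergence at minimizers where the Hessian is Lipschitz and its eigenvalues exceed $v$, or $v/w$ for DESCON (Theorem 5.1). It also gives the polynomial bound for the variant with exact searches (Theorem 5.2).

Several ingredients come from earlier work. Lemma 3.3 is a quantitative form of the argument of Gilbert and Nocedal [7] that nonnegative coefficients change the direction slowly. Tests on the next direction occur in the line searches of [1, 7, 10]. Small increases of $f$ are allowed in [4, 9], and target levels are used in [8]. The comparison with the linear algorithm in Theorem 5.1 follows Cohen [2].

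## 2. Directions and steps with guaranteed descent and conjugacy conditions

Let $d_k$ be a descent direction, and put
$$e_k=d_k/\|d_k\|,\qquad p_k=-g_k^Te_k>0,\qquad t_k=\alpha_k\|d_k\|.$$
We call $p_k$ the *slope* at $x_k$. For a trial length $t>0$ define
$$F(t)=f(x_k+te_k)-f_k,\quad g(t)=\nabla f(x_k+te_k),\quad G(t)=\|g(t)\|,\quad y(t)=g(t)-g_k.$$
Thus $F'=g(t)^Te_k$, $|F'|\le G$ and $y(t)^Te_k=p_k+F'$. We omit the argument $t$ when it is clear. For fixed parameters $0\le\mu\le\lambda$, let
$$P(t)=p_k+F'-\mu\frac{tF'^2}{G^2},\qquad Q(t)=y(t)^Tg(t)-\lambda tF'.\tag{2.1}$$
We study the direction
$$d_{k+1}=-g_{k+1}+\frac{Q(t_k)}{P(t_k)}\,e_k.\tag{2.2}$$
A step $t$ is *admissible* if $G>0$, $P>0$ and $QF'\le PG^2/2$.

**Proposition 2.1.** *If $t_k$ is admissible, then*
$$y_k^Ts_k>0,\qquad g_{k+1}^Td_{k+1}\le-\tfrac12\|g_{k+1}\|^2.\tag{2.3}$$
*For $(\lambda,\mu)=(v,0)$, (2.2) is the DL direction. For $\lambda=\mu=v/w$, we have $\bar\Delta_k<0$, and the DESCON direction is a positive multiple of (2.2).*

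**Proof.** We have $y_k^Ts_k\ge t_kP>0$ and $g_{k+1}^Td_{k+1}=-G^2+QF'/P$, which gives (2.3). The assertion on DL is a rewriting of (1.5). If $\mu=\lambda=v/w$, substitution gives
$$\bar\Delta_k=t_kP\,g_{k+1}^Td_{k+1}<0,\qquad y_k^Td_{k+1}=\lambda\frac{t_kF'}{G^2}\,g_{k+1}^Td_{k+1}.$$
Hence $wG^2d_{k+1}/|g_{k+1}^Td_{k+1}|$ satisfies (1.4) and satisfies (1.3) with equality. It is the only solution of the form (1.2), because $\bar\Delta_k\ne0$. ■

A positive scaling of the direction does not change the search ray. It is therefore enough to study (2.2) with admissible steps.

We use the following kinds of steps, always with $G>0$.

- A step is *tight* if $P\ge p_k/2$ and $|QF'|\le PG^2/2$. This is a variant of the modified Wolfe condition of [1]. A tight step is *forward* if $Q\ge0$.
- A step is *accurate* if it is tight and $|F'|\le\|g_k\|G$. The extra inequality is needed only in Theorem 5.1.
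- A step is *central* if $P>0$ and $|Q|\le PG/2$.
- Given $\tau>0$, a step is a *pivot* if $Q<0$ and $1/2\le\omega(t)\le1$, where
$$\omega(t)=F'(t)\left(\frac1\tau+\frac{4\lambda t}{G(t)^2}\right).$$

Tight and central steps are clearly admissible. After a central step $\|d_{k+1}\|\le3G/2$, so (2.3) gives
$$p_{k+1}\ge\|g_{k+1}\|/3.\tag{2.4}$$
Next, if $0\le\omega\le1$, then
$$F'\ge0,\qquad \lambda tF'\le G^2/4,\qquad P\ge p_k+\tfrac34F'.\tag{2.5}$$
Hence a pivot is also admissible. Finally, at a point with $F'=0$ and $G>0$ we have $P=p_k$, and the inequalities that define an accurate step hold strictly.

**Proposition 2.2.** *Let $\tau,T>0$ and $F(T)>\tau T$. Suppose that $g(t)\ne0$ whenever $0<t\le T$ and $F(t)\le\tau t$. Then $(0,T)$ contains an open interval of steps that satisfy $F(t)<\tau t$ and are either all accurate and forward, or all central, or all pivots.*

**Proof.** Since $F'(0)<0$ and $F(T)>\tau T$, there is a first $t_1\in(0,T)$ with $F'(t_1)=\tau$. On $(0,t_1]$ we have $F(t)<\tau t$. Hence $g(t)\neq0$ there, and $P$, $Q$, $\omega$ are continuous.

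As $\omega(0)<0$ and $\omega(t_1)\ge1$, there is a first $t_2\le t_1$ with $\omega(t_2)=1$. Let $t_0$ be the last zero of $F'$ before $t_2$. On $[t_0,t_2]$ we have $0\le\omega\le1$, and so $P>0$ by (2.5).

If $Q(t_0)>0$, all steps near $t_0$ are accurate and forward. If $Q$ has a zero in $[t_0,t_2]$, all steps near that zero are central. Otherwise $Q<0$ on $[t_0,t_2]$, and the steps of this interval with $1/2<\omega<1$ are pivots. ■

## 3. Convergence analysis

From now on we assume:

(i) *The level set $S=\{x: f(x)\le f(x_0)\}$ is bounded. Its diameter is denoted by $D$.*

(ii) *$f\in C^1(R^n)$, and $\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|$ for all $x,x'\in S$.*

Put $f^*=\min f$ and $M=L+\lambda$. Since $S$ contains a minimizer, $\|\nabla f\|\le LD$ on $S$. For a step between two points of $S$,
$$t\le D,\qquad P\le Lt,\qquad |Q|\le MtG.\tag{3.1}$$

We shall use the inequality
$$f(x+u)\le f(x)+\nabla f(x)^Tu+\tfrac L2\|u\|^2\quad\text{if } x\in S\text{ and } L\|u\|^2<-2\nabla f(x)^Tu.\tag{3.2}$$
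Indeed, the usual estimate is valid as long as the segment from $x$ to $x+u$ stays in $S$. That estimate gives values strictly below $f(x)$, so the segment cannot leave $S$.

If $P>0$ and $Q<0$ at step $k$, define
$$\eta_k=\frac{t_kP}{|Q|},\qquad z_k=x_{k+1}+\eta_kd_{k+1}=x_k-\eta_kg_{k+1}.\tag{3.3}$$
This is the point (1.7). The first lemma shows that either $z_k$ is better than $x_k$, or the next slope is large.

**Lemma 3.1.** *Let $x_k,x_{k+1}\in S$, and let $t_k$ be admissible with $Q<0$ and $\lambda t_kF'\le G^2/4$. If $\eta_k\le1/L$, then*
$$f(z_k)\le f_k-\tfrac14\eta_kG^2-t_kP\le f_k-\frac{PG}{4M}.\tag{3.4}$$
*If $\eta_k>1/L$, then $p_{k+1}\ge G^2/(4LD)$.*

**Proof.** By (2.1),
$$g_k^Tg_{k+1}=G^2+|Q|-\lambda t_kF'\ge\tfrac34G^2+|Q|.$$
If $\eta_k\le1/L$, apply (3.2) at $x_k$ with $u=-\eta_kg_{k+1}$. This gives
$$f(z_k)\le f_k-\tfrac34\eta_kG^2-t_kP+\tfrac12\eta_kG^2.$$
Moreover, $\eta_kG^2\ge PG/M$ by (3.1). This proves (3.4).

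If $\eta_k>1/L$, then $|Q|/P<Lt_k\le LD$. Hence $\|d_{k+1}\|\le2LD$, and the last assertion follows from (2.3). ■

**Lemma 3.2.** *Let $t_k$ be a tight step between points of $S$. Then*
$$p_k\le2Lt_k,\qquad p_{k+1}\ge\frac{\|g_{k+1}\|}{8Mt_k}\,p_k.\tag{3.5}$$
*If the step is forward, then also*
$$\|e_{k+1}-e_k\|\le4p_{k+1}/\|g_{k+1}\|.\tag{3.6}$$

**Proof.** The first inequality follows from $p_k/2\le P\le Lt_k$. Consequently,
$$\|d_{k+1}\|\le G+\frac{2Mt_kG}{p_k}\le\frac{4Mt_kG}{p_k},$$
and (2.3) gives the second.

For a forward step, $e_{k+1}=\gamma e_k-g_{k+1}/\|d_{k+1}\|$ with $\gamma\ge0$. Taking norms gives $|\gamma-1|\le G/\|d_{k+1}\|$. Hence $\|e_{k+1}-e_k\|\le2G/\|d_{k+1}\|$, which is at most $4p_{k+1}/G$ by (2.3). ■

For $\varepsilon>0$ let
$$N=\frac{MD}{\varepsilon},\qquad p_*=\frac{\varepsilon^2}{96MD}.\tag{3.7}$$
The next lemma says that forward steps with small slopes cannot continue for long. It does not require $f$ to decrease.

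**Lemma 3.3.** *Suppose that the steps $a,\dots,b-1$ are forward, and that $x_k\in S$, $\|g_k\|\ge\varepsilon$ and $p_k\le p_*$ for $a\le k\le b$. Then*
$$\sum_{k=a}^{b-1}t_k\le2D,\qquad b-a\le\max\{32N,\ \log_2(p_*/p_a)\}.\tag{3.8}$$

**Proof.** Suppose that the first inequality is false. Take the least $l\le b$ for which $\Lambda=\sum_{k=a}^{l-1}t_k>2D$. Then $\Lambda\le3D$.

By (3.5), $p_k\le8Mt_kp_*/\varepsilon$ for $a\le k<l$. By (3.6), for the same $k$,
$$\|e_k-e_a\|\le\frac4\varepsilon\sum_{i=a}^{l-1}p_i\le\frac{32Mp_*\Lambda}{\varepsilon^2}\le1.$$
Thus $e_k^Te_a\ge1/2$, and $D\ge(x_l-x_a)^Te_a\ge\Lambda/2>D$. This is a contradiction.

Now let $l=b-a\ge1$. From (3.5) and the inequality between the arithmetic and geometric means,
$$p_a\le p_*\prod_{k=a}^{b-1}\frac{8Mt_k}{\varepsilon}\le p_*\left(\frac{16N}{l}\right)^l.$$
If $l\ge32N$, this gives $p_a\le2^{-l}p_*$, which proves the second inequality. ■

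## 4. STEPCON algorithm

Fix $0<\rho<\sigma<1$. Let $\hat t$ be a Wolfe step, that is,
$$F(\hat t)\le-\rho\hat tp_k,\qquad F'(\hat t)\ge-\sigma p_k.$$
We call $t$ *regular* if it is accurate and $F(t)\le F(\hat t)$. If step $k-1$ was taken as a pivot, we also require $f(x_k+te_k)\le f(z_{k-1})$. By (3.3), the point $z_{k-1}$ lies on the current ray.

For $x_k\in S$, assumption (ii) gives $\hat t\ge(1-\sigma)p_k/L$. Hence a regular step satisfies
$$F(t)\le-c_0p_k^2,\qquad c_0=\rho(1-\sigma)/L.\tag{4.1}$$

The iterations are grouped into phases. Each phase has an index $j$ and tries to reach a target level $\underline f$. The number $h$ bounds the height of the current iterate above the target. "Take $t$" means: set $x_{k+1}=x_k+te_k$, compute $d_{k+1}$ by (2.2), and increase $k$ by one. If a search ray meets a stationary point of $f$ in $S$, the algorithm stops at that point. We leave this terminal case aside.

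**STEPCON algorithm**

*Step 1.* Choose $x_0$ and $\zeta>0$. Set $d_0=-g_0$ and take a regular step. Put $H=\min\{\zeta,f_0-f_1\}$ and $j=2$. For every $i$, write $H_i=2^{-i}H$ and $\delta_i=2^{-i^2}H$.

*Step 2. New phase.* Set $\underline f=f_k-\delta_j$ and $h=\delta_j$.

*Step 3. Secant trial.* Skip this step unless at least $n$ steps have been taken since the start, or since the last step taken in Step 3. Put $\xi=p_kt_{k-1}/(y_{k-1}^Te_{k-1})$. Let $\bar t$ be the zero of the affine function that interpolates $Q(t)/t$ at $\xi$ and $2\xi$. If $\bar t$ is uniquely defined, positive and central, and $F(\bar t)<0$, take $\bar t$ and go to Step 6.

*Step 4. Regular step.* Find a regular step $t_r$ and put $\tau=jh$. Go to Step 5 if all of the following hold:
$$Q(t_r)<0,\quad f_k+F(t_r)>\underline f,\quad jp_k\le\|g_k\|,\quad(1+j^2)h\le H_j,\quad F(j)>j\tau.\tag{4.2}$$
Otherwise take $t_r$. Then go to Step 3 if this step was forward, and to Step 7 if it was not.

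*Step 5. Correction.* Take a step $t\in(0,j)$ with $F(t)\le\tau t$ that is accurate and forward, or central, or a pivot. Replace $h$ by $h+\tau t$. Go to Step 3 in the first case, and to Step 6 in the other two.

*Step 6. Closing step.* Take a regular step.

*Step 7.* If $f_k\le\underline f$, the phase is *successful*. Otherwise it has *failed*, and $j$ is increased by one. Go to Step 2. ■

Only corrections can increase $f$. The secant trial and the test $jp_k\le\|g_k\|$ serve for the local rate. Neither $L$ nor $D$ is used.

**Proposition 4.1.** *Suppose that (i) and (ii) hold. Then every step of STEPCON is admissible and can be found with finitely many evaluations of $f$ and $\nabla f$. The iterates lie in $S$, the sequence $\{f_k\}$ converges, and*
$$f_l\le f_k+\zeta\qquad\text{for all } l>k.\tag{4.3}$$
*Only finitely many phases have any given index.*

**Proof.** A correction replaces $h$ by $(1+jt)h\le(1+j^2)h$. Hence, throughout a phase,
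$$f_k\le\underline f+h,\qquad\delta_j\le h\le H_j,\tag{4.4}$$
and the increases of $f$ during the phase add up to less than $H_j$.

A successful phase lowers $f$, and at most one phase fails for each index. Therefore, if step $k\ge1$ belongs to a phase of index $j$,
$$f_l\le f_k+H_j+\sum_{i\ge j}H_i=f_k+3H_j\qquad(l>k).\tag{4.5}$$
Since $3H_j\le3H/4$, this proves (4.3) and shows that the iterates lie in $S$. It also gives $\underline f+H_j\le f_1+H\le f_0$. Thus
$$(1+j^2)h\le H_j\quad\Longrightarrow\quad f_k+j\tau\le f_0.\tag{4.6}$$

By (4.6), all points with $t\le j$ and $F(t)\le\tau t$ lie in $S$ when Step 5 is executed. Proposition 2.2 then supplies an open interval of acceptable corrections.

For a regular step, let $t'$ be the best of the one or two comparison steps in its definition. The function $F$ attains its minimum on $(0,\infty)$, and all steps near a minimizer are accurate. So either $t'$ is a minimizer and is itself regular, or there is an open interval of regular steps. A Wolfe step is found by the usual finite procedures. For the other steps, any search that tests $t'$ when it is defined, and whose trial values become dense, terminates.

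Each successful phase of index $j$ lowers $f$ by at least $\delta_j$, and $f$ is bounded below. So there are finitely many phases of each index. If $j\to\infty$, then (4.5) shows that $\{f_k\}$ converges. If $j$ stays bounded, there are finitely many phases, the increases of $f$ are summable, and $\{f_k\}$ again converges. ■

**Theorem 4.1.** *Suppose that (i) and (ii) hold. Consider the HS direction, the DL direction with any $v\ge0$, or the DESCON direction with any $v\ge0$ and $w>0$. Let the steps be chosen by STEPCON. Then either a stationary point is reached, or*
$$\liminf_{k\to\infty}\|g_k\|=0.$$
*At every iteration the direction is given by its unmodified formula, $y_k^Ts_k>0$, and (1.3) and (1.4) hold. For HS and DL, (1.3) holds with $w=1/2$.*

**Proof.** The statements on the directions follow from Propositions 2.1 and 4.1. Suppose that the sequence is infinite and $\|g_k\|\ge\varepsilon>0$ for all $k$. Define $p_*$ by (3.7).

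*Every phase is finite.* An infinite phase would consist of forward steps only. Each correction adds at least $j\delta_jt_k$ to $h$, and $h\le H_j$. Hence the lengths of the corrections are summable. By (3.5), their slopes are summable too.

Since $f$ is bounded below and its increases in the phase are summable, (4.1) shows that $\sum p_k^2<\infty$ over the regular steps. Therefore $p_k\to0$. This contradicts the second inequality of (3.8).

By Proposition 4.1 it follows that $j\to\infty$, so infinitely many phases fail. We now show that this is impossible.

*No phase with a large index fails.* Consider a failed phase that starts at $x_a$. Below, "large" depends only on $\varepsilon$, $L$, $D$, $H$ and the parameters of the algorithm.

If a regular step found in Step 4 or Step 6 reaches the level $\underline f$, then it is taken. After that no correction is made and $f$ decreases, so the phase succeeds. Hence, whenever Step 4 or Step 6 is executed in our phase, the regular step stays above $\underline f$. By (4.1) and (4.4), this gives $c_0p_k^2<H_j$. For large $j$ we obtain, at all these iterates,
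$$p_k\le p_*,\qquad p_k<\varepsilon/3,\qquad jp_k\le\varepsilon.\tag{4.7}$$

Let $b$ be the index of the last step taken in Steps 3–5 of the phase. It was not taken as a central step, since (2.4) would then contradict (4.7) at the closing step. Hence Step 4 was executed at each of $x_a,\dots,x_b$, and the steps $a,\dots,b-1$ were forward. By Lemma 3.3, their total length is at most $2D$. So the value of $h$ at $x_b$ satisfies
$$h\le\delta_j\prod_{k=a}^{b-1}(1+jt_k)\le2^{-j^2}e^{2jD}H.$$
For large $j$ this gives $(1+j^2)h\le H_j$.

Also, if $j>D$, then $x_b+je_b\notin S$, and (4.6) gives $F(j)>j\tau$. We have now verified the last four conditions in (4.2) at $x_b$. The first holds as well, because otherwise Step 4 would have taken a forward step and returned to Step 3. Thus step $b$ is a correction, and it must be a pivot.

Since $\tau=jh\le H_j/j$, for large $j$ the inequality $\omega\ge1/2$ yields
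$$F'(t_b)\ge\frac{\tau}{2(1+4\lambda D\tau/\varepsilon^2)}\ge\frac\tau3.$$
Hence $P(t_b)\ge\tau/4$ by (2.5), and Lemma 3.1 applies.

If $\eta_b>1/L$, then $p_{b+1}\ge\varepsilon^2/(4LD)>p_*$, contrary to (4.7). If $\eta_b\le1/L$, then
$$f(z_b)\le f_b-\frac{\tau\varepsilon}{16M}\le\underline f+h\left(1-\frac{j\varepsilon}{16M}\right)\le\underline f$$
for large $j$. The closing step does at least as well as $z_b$, so the phase succeeds. This is again a contradiction. ■

If $S$ contains only one stationary point $x^*$, then $x_k\to x^*$. Indeed, $x^*$ is the unique minimizer, a subsequence tends to it, and $\{f_k\}$ converges. This covers uniformly convex functions.

## 5. Rate of convergence and complexity

**Local rate.** The secant trial looks for a step at which $Q$ nearly vanishes. At such a step the negative gradient is itself nearly conjugate to the previous direction. The formula (2.2) then gives the benefit of a restart while (1.4) remains exact.

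**Theorem 5.1.** *Suppose that (i) and (ii) hold and that the infinite sequence generated by STEPCON converges to $x^*$. Assume that $\nabla^2f$ exists and is Lipschitz near $x^*$, and that the smallest eigenvalue $m$ of $A=\nabla^2f(x^*)$ satisfies $m>\lambda$. Then there are a constant $C$ and indices $k_1<k_2<\cdots$ with $k_{i+1}-k_i\le n+1$ such that*
$$\|x_{k_{i+1}}-x^*\|\le C\|x_{k_i}-x^*\|^2.$$

For HS we have $\lambda=0$, so the condition on $A$ is just positive definiteness.

**Proof.** By Theorem 4.1, $\nabla f(x^*)=0$. Put $r_k=\|g_k\|$. For large $k$, this is of the exact order of $\|x_k-x^*\|$. Moreover, $y_k=t_kB_ke_k$, where $B_k$ is an average of Hessians and $\|B_k-A\|=O(r_k+r_{k+1})$. Therefore
$$\frac{P}{t_k}=e_k^TB_ke_k-\mu\frac{F'^2}{G^2}\ge\frac{m-\lambda}2,\qquad\frac Q{t_k}=g_{k+1}^T(B_k-\lambda I)e_k.\tag{5.1}$$
It follows that $\|d_{k+1}\|=O(r_{k+1})$. By (2.3), $p_k\ge c_1r_k$ for some $c_1>0$ and all large $k$.

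A late correction thus requires $j\le1/c_1$. If there are infinitely many phases, then $j\to\infty$ and the corrections cease. Otherwise all steps of the last phase are accurate. In both cases, every late step is accurate or is taken in Step 3. Also, late closing steps occur only after steps taken in Step 3.

*Accurate steps.* For a unit vector $e$ let
$$\Pi(e)=I-\frac{Aee^T}{e^TAe}.$$
This matrix is a Lipschitz function of $e$. For an accurate step, $t_k=(p_k+F')/(e_k^TB_ke_k)$ and $|F'|\le r_kr_{k+1}$. These relations first give $r_{k+1}=O(r_k)$. Together with (5.1), they then give
$$g_{k+1}=\Pi(e_k)g_k+O(r_k^2),\qquad d_{k+1}=-\Pi(e_k)^Tg_{k+1}+O(r_kr_{k+1}).\tag{5.2}$$

*The secant trial.* Let it be made at a late iterate $x_k$, and write $g,d,e,p,r$ for $g_k,d_k,e_k,p_k,r_k$. The preceding step was accurate, so
$$d=-g+\beta e_{k-1},\qquad \beta=O(r),\qquad g^Te_{k-1}=o(r),\qquad e_{k-1}^TAd=o(r).$$
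Consequently,
$$g^Td=-r^2+o(r^2),\qquad g^TAd=-d^TAd+o(r^2).\tag{5.3}$$

For $0<t=O(r)$ we have $Q(t)/t=q(t)+O(r^2)$, where
$$q(t)=(g+tAe)^T(A-\lambda I)e.$$
The function $q$ is affine, and its slope is at least $m(m-\lambda)>0$. By (5.3),
$$\|d\|\,q(0)\le-(m-\lambda)r^2+o(r^2).$$
So the zero $t^\circ$ of $q$ is positive and of the exact order of $r$.

Let $t^*=p/(e^TAe)$ and $g^*=g+t^*Ae$. Then $e^Tg^*=0$, and (5.3) gives $g^Tg^*=o(r^2)$. Thus
$$t^*q(t^*)=\|g^*\|^2-g^Tg^*\ge-o(r^2),$$
and so $t^\circ\le t^*+o(r)$.

Since $\xi$ is also of the exact order of $r$, interpolation gives $\bar t=t^\circ+O(r^2)$. It follows that $\bar t>0$ and
$$F(\bar t)=\bar t\,(\bar t/2-t^*)\,e^TAe+O(r^3)<0.$$
As in (5.1), $P(\bar t)\ge\bar t(m-\lambda)/2$. Hence
$$|Q(\bar t)|/P(\bar t)=O(r^2).\tag{5.4}$$

If the trial is rejected, then $\bar t$ is not central, and (5.4) gives $G(\bar t)=O(r^2)$. Since $\Pi(e)Ae=0$,
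$$\Pi(e)g=\Pi(e)(g+\bar tAe)=O(r^2).$$
By (5.2), the accurate step taken instead gives $r_{k+1}=O(r^2)$. The next trial is made at $x_{k+1}$.

If the trial is accepted, then $r_{k+1}=O(r)$ and $d_{k+1}=-g_{k+1}+O(r^2)$. The next $n$ steps are accurate. We compare them with the linear conjugate gradient algorithm
$$\tilde g_0=g_{k+1},\quad\tilde d_0=-\tilde g_0,\quad\tilde g_{i+1}=\Pi(\tilde e_i)\tilde g_i,\quad\tilde d_{i+1}=-\Pi(\tilde e_i)^T\tilde g_{i+1},$$
where $\tilde e_i=\tilde d_i/\|\tilde d_i\|$. It satisfies $\|\tilde d_i\|\ge\|\tilde g_i\|$ and reaches $\tilde g_i=0$ for some $i\le n$ [12]. Put
$$E_i=\|g_{k+1+i}-\tilde g_i\|+\|d_{k+1+i}-\tilde d_i\|.$$
While $\tilde g_i\ne0$, we have $\|e_{k+1+i}-\tilde e_i\|\le2E_i/\|\tilde g_i\|$. Hence (5.2) gives $E_{i+1}=O(E_i+r^2)$.

Since $E_0=O(r^2)$, we get $r_{k+1+i}=O(r^2)$ for the index $i$ at which $\tilde g_i=0$. The remaining accurate steps preserve this order. Thus $r_{k+n+1}=O(r^2)$, and the next trial is made at $x_{k+n+1}$.

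The indices of the late secant trials therefore have the required property. ■

**Complexity for general nonlinear functions.** The proof of Theorem 4.1 does not give a polynomial bound. We obtain one by allowing one more kind of step: a zero of $Q$, whatever the sign of $P$. There we take $d_{k+1}=-g_{k+1}$, or $-wg_{k+1}$ for DESCON. This agrees with (2.2) unless $P=0$, in which case $0/0$ is read as zero. Since $Q=0$ means $y_k^Tg_{k+1}=\lambda s_k^Tg_{k+1}$, this direction still satisfies (1.3) and (1.4) exactly.

**Theorem 5.2.** *Suppose that (i) and (ii) hold, and let $0<\varepsilon<\|g_0\|$. There is a rule for choosing positive steps, using $\varepsilon$, $L$, $D$ and exact searches on the current ray, with the following properties. Every step except the last is admissible or is a zero of $Q$. An iterate with $\|g_k\|\le\varepsilon$ is reached for some*
$$k\le C\,\frac{M^3D^2(f_0-f^*)}{\varepsilon^4},$$
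*where $C$ is an absolute constant.*

**Proof.** If a search meets a point of $S$ with $G\le\varepsilon$, we move there and stop. So assume $G>\varepsilon$ at all points of $S$ considered below. Use (3.7), note that $N\ge1$, and put
$$\ell=\varepsilon/M,\qquad\tau=2p_*,\qquad\text{so that}\qquad\tau D=\varepsilon^2/(48M).$$

*Basic steps.* The *basic step* $t_r$ is the smallest tight step. It does not exceed the first zero of $F'$. If $t\le\ell$ and $|F'|\le p_k/4$, then
$$P\ge p_k-2|F'|\ge p_k/2,\qquad |QF'|\le G^2p_k/4,$$
so $t$ is tight. Hence $F'<-p_k/4$ on $(0,\min\{t_r,\ell\})$. Together with (3.5), this gives
$$t_r\le\ell/16\ \Longrightarrow\ p_{k+1}\ge2p_k,\qquad t_r>\ell/16\ \Longrightarrow\ F(t_r)\le-p_k\ell/64.\tag{5.5}$$

*The rule.* First minimize $f$ along $-g_0$. By (3.2), this lowers $f$ by at least $\varepsilon^2/(2L)$. Then repeat the following cycle.

(a) Take basic steps as long as $p_k\le p_*$ and $Q(t_r)\ge0$.

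(b) If now $p_k\le p_*$, so that $Q(t_r)<0$, take the first $t\ge t_r$ at which $Q(t)=0$ or
$$\psi(t):=F'+PG^2/|Q|\ge\tau.$$

(c) If (b) ended with $Q=0$, or with $t>t_r$ and $t\ge\ell/256$, minimize $f$ along the new ray. In all other cases take basic steps, up to and including the first one longer than $\ell/16$.

We show by induction that the iterates stay in $S$ and that each cycle lowers $f$ by at least $p_*\ell/512$. In particular, at the start of (b) we have $f_k\le f_0-\varepsilon^2/(2L)$.

*The step in (b).* At a point of $S$ with $0\le F'\le\tau$ we have $\lambda tF'\le G^2/4$, and so $P\ge p_k+\frac34F'$. Thus $F'=\tau$ would give $\psi>\tau$. It follows that $F'\le\tau$ and $F(t)\le\tau t$ until the search stops. Because $2\tau D<\varepsilon^2/(2L)$, the searched points with $t\le2D$ lie in $S$. The search must therefore stop at some $t\le D$.

Suppose it stops with $Q<0$, so that $\psi\ge\tau$. Then $P>0$. This follows from $\psi>0$ if $F'\le0$, and from the preceding bound on $P$ if $F'>0$. Hence $-F'<p_k\le\psi$, and
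$$-g_{k+1}^Td_{k+1}=\frac{|Q|\psi}{P}=\frac{G^2\psi}{\psi-F'}\ge\frac{G^2}2,\qquad\|d_{k+1}\|\le\frac{|Q|}P\left(1+\frac{2\psi}\varepsilon\right).$$
So the step is admissible, and
$$p_{k+1}\ge\frac{\tau}{1+2\tau/\varepsilon}>p_*.$$
Thus (c) always starts with a slope greater than $p_*$.

*The decrease in a cycle.* There are three cases.

If (b) ended with $Q=0$, it raised $f$ by at most $\tau D$. Then (c) lowers $f$ by at least $\varepsilon^2/(2L)$, and the net decrease exceeds $p_*\ell$.

Suppose that (b) ended with $Q<0$, $t>t_r$ and $t\ge\ell/256$. Then $\psi=\tau$, and
$$\eta_kG^2=t(\tau-F')\le2\tau D\le G^2/L.$$
Since $P\ge F'/4$, Lemma 3.1 gives
$$f(z_k)\le f_k-\tfrac14t(\tau-F')-tP\le f_k-\tfrac14t\tau\le f_k-p_*\ell/512.$$
The minimization in (c) does at least as well.

In the remaining case, (b) was skipped or raised $f$ by at most $\tau\ell/256=p_*\ell/128$. By (5.5), the slope doubles during (c) until the last step. That step lowers $f$ by at least $p_*\ell/64$.

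*The length of a cycle.* The step preceding a cycle is tight and starts with a slope greater than $p_*$. By (3.5), each cycle starts with a slope of at least $p_*/(8N)$. Lemma 3.3 then shows that (a) takes at most $32N+1$ steps. Slopes never exceed $LD\le96N^2p_*$, so (c) takes at most $1+\log_2(96N^2)$ steps. A cycle therefore has at most $44N$ steps.

The number of complete cycles is at most
$$\frac{512(f_0-f^*)}{p_*\ell}=512\cdot96\,\frac{MN(f_0-f^*)}{\varepsilon^2}.$$
Since $M(f_0-f^*)/\varepsilon^2\ge1/2$, the bound follows. ■

## 6. Conclusions

The HS, DL and DESCON directions can be kept unchanged on nonconvex problems. When the level set is bounded and the gradient is Lipschitz, a finite line search guarantees descent and conjugacy at every iteration and gives $\liminf\|g_k\|=0$. Under the local assumptions of Theorem 5.1, the same line search gives $(n+1)$-step quadratic convergence. Thus the choice of the step length can do the work of both truncation and restart.

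The algorithm allows small increases of $f$, and we do not know whether a monotone rule can achieve the same. The polynomial bound is proved only for the variant of Theorem 5.2. It counts iterations rather than evaluations, and we do not claim that its exponent is optimal. The constants in STEPCON were chosen to simplify the proofs, and we have not tested the algorithm numerically.
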